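# WHERE THE WORST CASE LEAVES THE BOUNDARY: DEPARTURE HORIZONS ON TWO BERNOULLI ARMS FOR GENERAL PRIORS AND REGULARISATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy on two Bernoulli arms has a first horizon $T_c$ at which a deterministic instance fails to maximise its regret, and a first horizon $T_e$ at which every boundary instance of the square fails to do so. A recent computer-assisted study found $T_c=3$ for the Bayes-optimal policy under the uniform prior, and $T_c=T_e=7,10,11$ for three regularised greedy rules $\mathrm{RG}(\alpha,\beta)$. It asked what happens for other priors and parameters. (i) We show that the Bayes-optimal policy has $T_c=3$ under every nondegenerate prior common to the two arms. (ii) For all $\alpha<\beta+1$, regularised greedy has $6\le T_c\le11$, and both bounds are attained. Outside this region $T_c$ is unbounded. It is monotone neither in $\alpha$, nor in $\beta$, nor along the ray $(\alpha,2\alpha)$. (iii) The two departures can be arbitrarily far apart, and we find the order of the gap: $T_c(\alpha,\alpha)=6$ for all $\alpha>2$, while $(1-o(1))\alpha^2\le T_e(\alpha,\alpha)\le29(\alpha+2)^2$. The proofs use no computer.

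## 1. Introduction

**The objects.** Let $R_T(p,q)$ be the expected regret of a policy after $T$ rounds on Bernoulli arms with means $(p,q)\in Q=[0,1]^2$. A *worst case* is a maximiser of $R_T$ over $Q$. The paper [8] follows the worst case as $T$ grows. It records the horizon $T_c$ at which the worst case leaves the corner and the horizon $T_e$ at which it leaves the boundary. It also records the slope $D_T=\partial_pR_T(1,0)$, whose sign at $T_c$ tells whether nearby instances on the edge beat the corner. We study the same two families as [8]: the finite-horizon Bayes-optimal policy, and the rule $\mathrm{RG}(\alpha,\beta)$ of Zhou, Li and Wang [10].

**What is in print.** The closest work is [8]. For the uniform prior it proves $T_c=3$, and computes the corner regret and $D_T$ for $T\le12$. For $(\alpha,\beta)=(0,0),(1,2),(2,4)$ its Theorem 4.4 gives
$$T_c=T_e=7,\ 10,\ 11\quad\text{respectively},\tag{1}$$
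and it computes $D_T$ for $T\le14$. Its Question 3 asks whether $T_c$ depends on the prior. Its Question 5 asks whether $T_c$ is monotone in the regularisation, and whether $T_c=T_e$ for all $(\alpha,\beta)$.

Zhou, Li and Wang [10] give regret envelopes under strong regularisation, for means bounded away from $0$ and $1$. These do not cover the boundary of $Q$. Kalvit and Zeevi [5] study the worst-case behaviour of UCB in diffusion scaling. The minimax value over all policies is treated by Fabius and van Zwet [4] at very small horizons, and by Vogel [9] and Bather [2] asymptotically; see also Kobzar and Kohn [7]. We know of no earlier result that locates the worst case of regularised greedy over an unbounded range of horizons.

**Results.** The parameters $\alpha,\beta\ge0$ are real.

(i) *The prior does not matter.* Under every nondegenerate common prior and at every horizon, the Bayes-optimal policy has corner regret $1/2$. The corner is a worst case exactly when $T\le2$, and $D_T\le-1/2$ for all $T\ge3$ (Theorem 3.2).

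(ii) *The sharp range of the corner departure.* If $\alpha<\beta+1$, then $6\le T_c\le11$ (Theorem 4.4). This region contains the posterior-mean rule of every Beta prior. Both ends are attained, and $T_c=6$ whenever $\frac23(\beta+1)<\alpha<\beta+1$. The slope $D_T$ is found at every horizon (Proposition 4.1).

(iii) *No monotonicity.* We have $T_c(\alpha,2\alpha)\le10<T_c(2,4)$ for all $\alpha>4$ (Proposition 4.5). For each integer $k\ge1$, $T_c=2k+2<T_e$ whenever $k(k+\beta)<\alpha<(k+1)(k+\beta)$ (Theorem 4.6).

(iv) *The edge departure is quadratic.* If $\alpha\ge\beta$, then $T_e\le29(\alpha+2)^2$ (Theorem 5.1). This order is attained on the diagonal, where $T_c=6$ for $\alpha>2$ and yet
$$\liminf_{\alpha\to\infty}T_e(\alpha,\alpha)/\alpha^2\ge1\qquad\text{(Theorem 6.1).}$$

Item (i) answers Question 3 of [8] for the Bayes-optimal policy. Items (ii)–(iv) answer every part of Question 5 in the negative. We do not determine $T_c$ at every parameter pair, and we do not prove that $T_e(\alpha,\alpha)/\alpha^2$ converges.

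**Method.** Most of the work goes into the lower bound in (iv). An asymptotic formula for the regret cannot give it, because instances arbitrarily near the edge must be excluded. We couple $(p,q)$ with $(p,0)$ and charge the extra failures of the worse arm to its successes. This leaves a rounding error, which we control by putting a few failures in front of the better arm's outcome sequence.

Several tools are borrowed. Lemma 2.1 is the symmetric two-point bound of [9, 2, 7]. Lemma 3.1 and its recursion are due to Berry [3]. The limiting rule in Section 5 is a version of Kelly's least-failures rule [6]. Running minima of scores and exponential boundary-crossing bounds are used for regularised greedy in [10], and in a related form in the analysis of MOSS [1].

## 2. Preliminaries

**2.1. The policies and the invariants.** The *record* of an arm is its pair $(S,F)$ of successes and failures. The rule $\mathrm{RG}(\alpha,\beta)$ pulls arm 1, then arm 2, and from then on an arm of larger score $(S+\alpha)/(S+F+\beta)$. The Bayes-optimal policy maximises the prior expected number of successes in $T$ rounds. Both settle ties with a fair coin.

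Let $W_T=\max_QR_T$. As in [8], $T_c$ is the least $T$ with $W_T>R_T(0,1)$, and $T_e$ is the least $T$ with $W_T>\max_{\partial Q}R_T$. The corner departure is *first-order* if $D_{T_c}<0$ and *zeroth-order* if $D_{T_c}>0$.

The Bayes-optimal policy with a common prior is symmetric in the arms. Regularised greedy is symmetric once both forced pulls are made, so $R_T(p,q)=R_T(q,p)$ for $T\ge2$. At $T=1$ its worst case is $(0,1)$. We therefore assume $p\ge q$ throughout, and write
$$r=1-p,\qquad s=1-q,\qquad\Delta=p-q=ps-qr.$$
Let $N_2,S_2,F_2$ count the pulls, successes and failures of arm 2 in $T$ rounds. Since $\mathbb ES_2=q\,\mathbb EN_2$, for $q<1$ we have
$$R_T(p,q)=\Delta\,\mathbb EN_2=\frac\Delta s\,\mathbb EF_2=\mathbb E[pF_2-rS_2].\tag{2}$$
The outcomes of each arm are drawn in advance. We write $X$ for the sequence of arm 1, and $S(t),F(t)$ for the numbers of successes and failures among its first $t$ terms.

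**2.2. The two-point bound.**

**Lemma 2.1.** *Let $p+q=1$, $p>q$, and $e_t=\frac12\sum_j\binom tj\min(p^jq^{t-j},q^jp^{t-j})$. Averaged over the instances $(p,q)$ and $(q,p)$, any policy pulls the worse arm in round $t+1$ with probability at least $e_t$. Consequently $W_T\ge\frac3{16}\sqrt T$ for every policy.*

*Proof.* Code a success of arm 1 or a failure of arm 2 as $1$, and the other outcomes as $0$. Whatever is pulled, the codes are independent Bernoulli variables, of mean $p$ on one instance and $q$ on the other. The choice in round $t+1$ is a randomised test based on $t$ codes, and $e_t$ is the least average error of such a test.

The two laws have Hellinger affinity $(1-\Delta^2)^{t/2}$, so their total variation distance is at most $\Delta\sqrt t$. Hence
$$W_T\ge\Delta\sum_{t<T}e_t\ge\frac\Delta2\Big(T-\frac23\Delta T^{3/2}\Big).$$
Take $\Delta=3/(4\sqrt T)$. □

## 3. The Bayes-optimal policy leaves the corner at horizon three under every prior

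In this section the two means are independent under the prior, with a common law on $(0,1)$ that is not a point mass.

**Lemma 3.1** (Berry [3]). *If the two records differ, and one arm has at least as many successes and at most as many failures as the other, then that arm is strictly preferred. Equal records are a tie.*

*Proof.* We include the argument because strictness is needed. Let $\delta_n(x)$ be the advantage of arm 1 over arm 2 in state $x$ with $n$ rounds left. We show by induction on $n$ that adding a success to arm 1, or removing one of its failures, strictly increases $\delta_n$. By symmetry the same changes to arm 2 strictly decrease it. Since $\delta_n=0$ at equal records, the lemma follows.

For $n=1$ the claim is the strict monotonicity of the posterior mean. For $n\ge2$, pulling the two arms in either order has the same value, so
$$\delta_n(x)=\mathbb E\,\delta_{n-1}^+(x+o_1)-\mathbb E\,\delta_{n-1}^-(x+o_2),$$
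where $o_i\in\{\mathrm{succ}_i,\mathrm{fail}_i\}$ has its posterior predictive law.

Let $x'$ arise from $x$ by one of the two changes. The predictive probability of $\mathrm{succ}_1$ increases. By induction the first expectation does not decrease, and it increases strictly if $\delta_{n-1}(x'+\mathrm{succ}_1)>0$. The second does not increase, and it decreases strictly if $\delta_{n-1}(x+\mathrm{succ}_2)<0$. One of these two conditions holds, because
$$\delta_{n-1}(x'+\mathrm{succ}_1)>\delta_{n-1}(x)>\delta_{n-1}(x+\mathrm{succ}_2).\qquad\square$$

**Theorem 3.2.** *For every $T$, $R_T(1,0)=\frac12$. The corner is a worst case if and only if $T\le2$, and $D_T\le-\frac12$ for all $T\ge3$. In particular $T_c=3$ and the departure is first-order.*

*Proof.* The first pull is decided by a coin. At $(1,0)$, Lemma 3.1 gives all later pulls to arm 1. The same lemma gives $R_1=\Delta/2$ and $R_2=\Delta(1-\Delta/2)$, both at most $\frac12$.

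Now let $T\ge3$ and $q=0$. Arm 2 is pulled in round 2 with probability $r/2$. After two rounds both records are $(0,1)$ with probability $r$, so arm 2 is pulled in round 3 with probability at least $r/2$. Thus $R_T(p,0)\ge p(\frac32-p)$, with equality at $p=1$. This gives $D_T\le-\frac12$ and $R_T(\frac34,0)\ge\frac9{16}$. □

## 4. The corner departure of regularised greedy

For regularised greedy, $R_T$ is nondecreasing in $T$. Cross-multiplying the scores shows that
$$(S,F)\text{ strictly beats }(0,k)\iff S(k+\beta-\alpha)>\alpha(F-k),\tag{3}$$
with a tie in the case of equality.

**Proposition 4.1.** *Let $\alpha<\beta+1$. Then $R_T(1,0)=1$ for all $T\ge2$. For all $T\ge3$, $D_T=\frac12$ if $\alpha>0$, and $D_T=2^{2-T}$ if $\alpha=0$.*

*Proof.* Let $q=0$. By (3), arm 1 is chosen whenever it has a success and at most one failure. This gives the corner value. It also shows that, to first order in $r$, extra pulls of arm 2 occur only when the single failure of $X$ is its first term.

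In that case round 3 is a tie. If $\alpha>0$, the tie ends after one round and the expected number of extra pulls is $\frac12$. If $\alpha=0$, it lasts until arm 1 is chosen and the expected number is $1-2^{2-T}$. Since $R_T=(1-r)\mathbb EN_2$, the slope $D_T$ is one minus this number. □

**Proposition 4.2.** *Every policy that pulls each arm once in the first two rounds has $W_T\ge131629/131072>1$ for all $T\ge11$.*

*Proof.* Apply Lemma 2.1 at $(\frac34,\frac14)$. The first two rounds contain exactly one wrong pull. Also $e_2=\frac14$ and
$$e_3=e_4=\frac{10}{4^3},\quad e_5=e_6=\frac{106}{4^5},\quad e_7=e_8=\frac{1156}{4^7},\quad e_9=e_{10}=\frac{12826}{4^9}.$$
The stated bound is $\frac12(1+e_2+\dots+e_{10})$. □

**Lemma 4.3.** *If $\alpha<\beta+1$, then $R_5\le1$ on $Q$.*

*Proof.* Put $\varepsilon=1-\Delta=r+q$. A record $(S,F)$ with $S\ge1$ strictly beats any different record $(S',F')$ with $S'\le S$ and $F'\ge\max(F,1)$. Let $\gamma$ be the probability that $(1,0)$ is chosen against $(2,1)$, and $\gamma'$ the probability that $(0,1)$ is chosen against $(1,2)$.

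We count the expected pulls of arm 2 in rounds 3–5, given the two forced outcomes. The count is $\gamma'r^2$ if only arm 1 succeeded, and $3-\gamma's^2$ if only arm 2 did. Write it as $\frac32-\Delta U$ if both succeeded, and as $\frac32-\Delta V$ if both failed.

*Both succeeded.* There are three cases, and $U\ge\frac12$ in each.

- If $\alpha<\beta$, the count is $r(1+q+s/2)+\gamma pr$ when the coin in round 3 picks arm 1, and $1+q(2-\gamma s)+rs/2$ otherwise. Averaging, and using $pr-qs=\Delta(r-q)$, gives $U=1-\gamma(r-q)/2$.
- If $\alpha>\beta$, rounds 3 and 4 go to different arms, and round 5 goes to arm 2 with probability $\varepsilon/2$. So $U=\frac12$.
- If $\alpha=\beta$, then $\gamma=1$, and $(1,0)$ ties with $(2,0)$ and with $(3,0)$. Resolving the first of these ties for $(1,0)$ gives $\frac12$. Resolving it for $(2,0)$ gives $1-\frac{r-q}2-\frac{p+q}4=\frac12+\frac{p+q}4$. The value $U$ is the average of the two.

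*Both failed.* If $\alpha>0$, the first calculation above gives $V=1-\gamma'(r-q)/2$. If $\alpha=0$, then $\gamma'=0$, and the rule tosses coins until some arm succeeds and then keeps that arm. Round $3+i$ then goes to arm 2 with probability $\frac12-\frac\Delta4\sum_{j<i}(\frac{r+s}2)^j$, so $V=\frac12+\frac{r+s}8$.

Summing over the forced outcomes,
$$R_5=1+\tfrac12\varepsilon(1-3\varepsilon)-\Delta^2\Gamma,\qquad\Gamma=pqU+rs\big(V-\gamma'(r-q)\big).$$
If $r-q\le\frac13$, then $\Gamma\ge\frac12(pq+rs)\ge\frac\varepsilon2(1-\frac\varepsilon2)$. Since $(1-\varepsilon)^2(1-\frac\varepsilon2)\ge1-\frac52\varepsilon$, we get $R_5\le1-\varepsilon^2/4$. If $r-q>\frac13$ and $r\le\frac23$, then $\varepsilon>\frac13$ and $\Gamma\ge0$, so $R_5<1$. If $r>\frac23$, then $\varepsilon>\frac23$ and $\Gamma\ge-\frac12$, so $R_5\le\frac23+\frac1{18}$. □

**Theorem 4.4.** *Let $\alpha<\beta+1$. Then $6\le T_c\le11$, the departure is zeroth-order, and the corner is not a worst case at any $T\ge T_c$. If also $\alpha>\frac23(\beta+1)$, then $T_c=6$. By (1), the value $11$ is attained at $(2,4)$.*

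*Proof.* The first assertion follows from the three preceding results and monotonicity in $T$.

Now let $\alpha>\frac23(\beta+1)$, $T=6$ and $(p,q)=(\frac23,0)$. By (3), $(S,2)$ loses to $(0,1)$ for $S\le2$. So arm 2 is pulled a second time if the first four terms of $X$ contain at least two failures, which has probability $33/81$. It is also pulled a second time if only the first of these terms is a failure and the coin in round 3 picks arm 2. This has probability $4/81$.

If $X$ begins with two failures, both records are $(0,2)$ after round 4. A third pull of arm 2 therefore occurs with probability at least $r^2(1+r)/2=6/81$. Hence $R_6\ge\frac23\cdot\frac{124}{81}=\frac{248}{243}>1$. □

**Proposition 4.5.** *For $\alpha>4$, the rule $\mathrm{RG}(\alpha,2\alpha)$ has $R_{10}(\frac12,0)\ge1075/1024$. So $T_c(\alpha,2\alpha)\le10$.*

*Proof.* Let $h_j$ be the first $t$ with $F(t)-S(t)=j$, for $2\le j\le5$. If $h_j\le10-j$, then $S(h_j)\le5-j$, so $S(h_j)(j-1)\le4<\alpha$. By (3), the record of arm 1 at that point loses to $(0,k)$ for all $1\le k<j$. Hence $N_2\ge j$. By the reflection principle these four events have probabilities $\frac{130}{256},\frac{74}{256},\frac{32}{256},\frac8{256}$.

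We also have $N_2\ge j$ if $X$ starts with $j-1$ failures and the resulting tie in round $2j-1$ goes to arm 2. The probabilities that this happens while $h_j>10-j$ are $2^{-j}$ times $\frac{35}{128},\frac5{16},\frac38,\frac12$ respectively. Therefore
$$\mathbb EN_2\ge1+\frac{488+75}{512}=\frac{1075}{512}.\qquad\square$$

**Theorem 4.6.** *Let $k\ge1$ be an integer and $k(k+\beta)<\alpha<(k+1)(k+\beta)$. Then $T_c=2k+2<T_e$ and $D_{T_c}=-1$.*

*Proof.* An arm with $S$ successes in $j+1$ pulls beats one with $S'$ successes in $j$ pulls exactly when
$$S(j+\beta)-S'(j+1+\beta)>\alpha.$$
For $1\le j\le k$ this holds only if $j=k$, $S=k+1$ and $S'=0$. In all other cases the reverse strict inequality holds. So each arm has $j$ pulls after round $2j$, for $j\le k$, and $R_{2j}=j\Delta$.

Round $2j+1$ goes to arm 2 only if arm 1 has failed or arm 2 has succeeded. This has probability at most $j(1-\Delta)$, so $R_{2j+1}\le j\Delta(2-\Delta)\le j$. Thus the corner is a worst case up to horizon $2k+1$.

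At the next horizon, using $ps=\Delta+qr$,
$$R_{2k+2}(p,q)=\Delta\big(k+1-p(ps)^k+q(qr)^k\big)\le(k+1)\Delta-\Delta^{k+2}=R_{2k+2}(\Delta,0).$$
The maximum is therefore attained on the edge, and the slope at the corner is $-1$. □

*Remark 4.7.* By (1) and Proposition 4.5, $T_c$ is not monotone along $(\alpha,2\alpha)$. By Theorems 4.4 and 4.6 it takes the values $6,4,6$ at $(\frac34,0),(\frac32,0),(5,0)$, and again at $(5,0),(5,3),(5,5)$. So it is not monotone in either parameter.

## 5. The edge departure: a quadratic ceiling, and bounded horizons

**Theorem 5.1.** *If $\alpha\ge\beta$, then $R_T\le\alpha+2$ on $\partial Q$ for all $T$. Hence every worst case is interior once $T>\frac{256}9(\alpha+2)^2$, and $T_e\le29(\alpha+2)^2$.*

*Proof.* On the edge $p=1$ the score of arm 1 is at least $1$. Arm 2 is then pulled only while it has at most $\alpha-\beta$ failures. By (2), $R_T\le\alpha+1$.

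On the edge $q=0$, suppose first that $\alpha=0$. Extra pulls of arm 2 occur only in the ties following the initial failures of $X$, with mean at most one per failure. So $p\,\mathbb EN_2\le p(1+r/p)=1$.

Suppose next that $\alpha>0$. Comparing scores at the last pull of arm 2 gives $N_2-1\le\sup_t\alpha t/(S(t)+\alpha)$. For $\eta>0$ the process $\exp(-\eta S(t)+pt(1-e^{-\eta}))$ is a supermartingale, and $(1+\eta)(1-e^{-\eta})\ge\eta$. The maximal inequality gives
$$\mathbb P\big[\exists t:\ pt\ge(1+\eta)(S(t)+\alpha)\big]\le e^{-\eta\alpha}.$$
Integrating over $\eta$ yields $p\,\mathbb EN_2\le p+\alpha(1+1/\alpha)\le\alpha+2$. Lemma 2.1 completes the proof. □

From now on $\beta=\alpha>0$. The rule then pulls an arm with the smaller value of $F/(S+\alpha)$.

**Theorem 5.2.** *Let $T\ge3$, $\alpha\ge T^2$ and $0<q<p<1$, and put $\rho=qr/(ps)$. Then*
$$R_T(p,q)\le(1-\rho^2)\,R_T(p,0).$$

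*Proof.* Up to round $T$ the rule prefers the arm with fewer failures. At equal positive numbers of failures it prefers the arm with more successes. We extend it past round $T$ by this description.

Let $a_i$ and $b_i$ be the numbers of successes of arms 1 and 2 between their $(i-1)$th and $i$th failures. These are independent geometric variables. Let $A_m,B_m$ be their partial sums.

For $m\ge1$, both arms have exactly $m$ failures after round $2m+A_m+B_m$. One arm then *leads*: it is pulled until it fails, after which the other is pulled until it fails. Arm 2 leads exactly when $B_m\ge A_m+\xi_m$, where the $\xi_m\in\{0,1\}$ are independent fair coins. Its $(m+1)$th failure falls in round
$$2m+1+A_m+B_{m+1}\ \text{ if it leads},\qquad2m+2+A_{m+1}+B_{m+1}\ \text{ otherwise}.$$

Run the instance $(p,0)$ with the same $a_i$ and $\xi_m$ and with $B_m\equiv0$. Let $K^0$ be its number of pulls of arm 2. Suppose the $(m+1)$th failure of arm 2 occurs by round $T$ on $(p,q)$ but not on $(p,0)$. By the display, arm 2 leads only in the first run, so $1\le A_m+\xi_m\le B_m$. Moreover
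$$2m+A_m\le T<2(m+1)+A_{m+1}.$$
This determines $m$ from the $a_i$ alone, so the corresponding $\xi_m$ is a fair coin independent of both outcome sequences. Consequently
$$\mathbb EF_2\le\mathbb EK^0+\tfrac12\mathbb P[\exists m:B_m>A_m]+\tfrac12\mathbb P[\exists m:B_m\ge A_m\ge1].\tag{4}$$

Let $M=\sup_{m\ge1}(B_m-A_m)$ and $z=p/q$. Since $\mathbb Ez^{b_1}=s/r$ and $\mathbb Ez^{-a_1}=r/s$, the process $z^{B_m-A_m}$ is a martingale. At the first $m$ with $B_m>A_m$, the excess $B_m-A_m-1$ has the law of $b_1$, by lack of memory. Optional stopping gives $\mathbb P[M>0]\,zs/r\le1$. So the first probability in (4) is at most $\rho$.

Next, $M+a_1$ is nonnegative and independent of $a_1$. For $j\ge0$ this gives $\mathbb P[M\le-j]=p^j\,\mathbb P[M\le0]$, and hence $\mathbb P[M>-j]\le\rho+jr$.

Let $G$ be the number of initial zeros among the $a_i$. Then $A_m\ge1$ exactly when $m>G$. The sequences $(a_{G+1}-1,a_{G+2},\dots)$ and $(b_{G+1},b_{G+2},\dots)$ are fresh copies of the original ones. So the last event in (4) is $\{M'>-B_G\}$, where $M'$ is a copy of $M$ independent of $B_G$. As $\mathbb EB_G=(r/p)(q/s)=\rho$, its probability is at most $\rho(1+r)$.

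Finally $\mathbb EK^0\ge1+r/2$, because $T\ge3$. Thus (4) gives $\mathbb EF_2\le(1+\rho)\mathbb EK^0$. Now use (2) and $\Delta/s=p(1-\rho)$. □

## 6. On the diagonal the worst case stays on the boundary for order $\alpha^2$ horizons

**Theorem 6.1.** *For every $\delta\in(0,1)$ there is $\alpha_0$ with the following property. If $\alpha\ge\alpha_0$ and $3\le T\le(1-\delta)\alpha^2$, then no interior instance is a worst case of $\mathrm{RG}(\alpha,\alpha)$ at horizon $T$. Hence $\liminf_{\alpha\to\infty}T_e(\alpha,\alpha)/\alpha^2\ge1$.*

Suppose not, and take a sequence of counterexamples with $\alpha\to\infty$. Theorem 5.2 forces $T\to\infty$. After passing to a subsequence, $T/\alpha\to\tau\in[0,\infty]$. All limits and order symbols in this section refer to this sequence. We first locate the mean $p$ of a worst case, and then show that for this $p$ every $q>0$ gives less regret than $q=0$.

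**6.1. The count on the edge.** For an outcome sequence $X$ define
$$x_t=\frac{\alpha F(t)}{S(t)+\alpha},\qquad H_m=\max_{0\le t\le m}x_t,\qquad K(X)=\min\{k\in\mathbb Z_{\ge0}:H_{T-k-1}\le k\},$$
with $H_m=0$ for $m<0$. The condition defining $K$ also holds for every larger $k$. As before, $K^0$ is the number of pulls of arm 2 on $(p,0)$.

**Lemma 6.2.** *In every run, $F_2-1\le(1+S_2/\alpha)H_{T-N_2}$. Moreover $K\le K^0\le K+1$.*

*Proof.* If $F_2\ge2$, then just before the last failure of arm 2 we have $(F_2-1)/(S_2+\alpha)\le x_t/\alpha$ for some $t\le T-N_2$. This is the first claim.

On the edge, each of the $T-K^0$ pulls of arm 1 is made with $x_t\le K^0$. So $H_{T-K^0-1}\le K^0$, and $K\le K^0$. If $K^0>K$, the first claim gives $K^0-1\le H_{T-K-1}\le K$. □

The deterministic counterpart of $x_t$ is $\bar x(t)=\alpha rt/(pt+\alpha)$. Let $n=n(p)\in[0,T/2]$ be the solution of $n=\bar x(T-n)$, and put $L=T-n$. Equivalently,
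$$h(n)=r\,h(L),\qquad\text{where }h(y)=\frac y{y+\alpha}.$$
Define
$$\varphi(p)=pn,\qquad\lambda=\frac\alpha{pL+\alpha},\qquad\mu=\frac rp-\frac n\alpha=\frac{r\lambda}p=\frac n{pL}.$$

Suppose $\tau<\infty$, and put $v=\sqrt{2+\tau}$. In terms of $y=n/T$,
$$p=\frac{1-2y}{(1-y)(1+yT/\alpha)},\qquad\frac T\varphi=\Big(1+\frac{yT}\alpha\Big)\Big(\frac1y+\frac1{1-2y}\Big).$$
Both $p$ and $\varphi/T$ converge uniformly on $0\le y\le\frac12$. The limit of $T/\varphi$ has derivative $-y^{-2}+v^2(1-2y)^{-2}$. So the limit of $\varphi/T$ has the unique maximiser $y=1/(v+2)$, where $p$ tends to $(v+2)/(v+1)^2$.

Accordingly, set
$$p_*=\frac{v+2}{(v+1)^2}\quad(\tau<\infty),\qquad p_*=\sqrt{\alpha/T}\quad(\tau=\infty),$$
and call a sequence of means $p$ *critical* if $p/p_*\to1$. For critical $p$,
$$\begin{aligned}&\tau<\infty:&&1-\mu\to\frac1{v+2},\qquad r\lambda=p\mu\to\frac1{v+1};\\&\tau=\infty:&&p\to0,\qquad L\sim T,\qquad\lambda\sim p,\qquad\mu\to1.\end{aligned}\tag{5}$$
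The second line uses $n\le\alpha/p=o(T)$.

Put $d=(pT)^{3/5}$. Since $T\le\alpha^2$, for critical $p$ we have in both cases
$$T^{3/4}=O(pT),\qquad n\asymp pT,\qquad r\lambda^2L\asymp\min(\alpha,T),\qquad d=o(\min(\alpha,T)).\tag{6}$$
Let $\Omega$ be the event that $|S(t)-pt|\le d$ for all $t\le T$. Bernstein's inequality and a union bound give $\mathbb P[\Omega^c]=o(T^{-3})$.

**Lemma 6.3.** *Let $p$ be critical. Uniformly over sequences $X$ with $|S(t)-pt|\le2d$ for all $t\le T$:*

(a) *$K=n+O(d)$;*

(b) *if $t\le T-K$ and $x_t\ge K-1$, then $t\sim L$ and $S(t)\sim pL$.*

*Proof.* We have
$$x_t+\alpha=\frac{\alpha(t+\alpha)}{S(t)+\alpha}\le\frac{\alpha(t+\alpha)}{pt+\alpha-2d}.$$
The right side increases in $t$, because $2d<r\alpha$ eventually. For $T/3\le m\le T$ we have $\alpha(m+\alpha)/(pm+\alpha)^2=O(1)$. Together with $H_m\ge x_m$, this gives $H_m=\bar x(m)+O(d)$ in that range. Part (a) follows, since $\bar x$ is increasing and $\bar x(L)=n$.

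On $[0,L]$ we have $\bar x'\ge r\lambda^2$. For fixed $0<\eta<\frac14$, (6) therefore gives
$$H_{\lfloor(1-\eta)L\rfloor}\le n-\eta r\lambda^2L+O(d)<K-1$$
eventually. So the $t$ in (b) lies between $(1-\eta)L$ and $L+O(d)$. Since $\eta$ is arbitrary and $d=o(pL)$, (b) follows. □

**6.2. Locating the better mean.**

**Lemma 6.4.** *If $(p,q)$ is a worst case along the sequence, then $p$ is critical.*

*Proof.* *The case $\tau<\infty$.* Put $u=\Delta/s$, so that $r=s(1-u)$. Let $E_i$ be the largest absolute deviation of the failure count of arm $i$ from its mean over its first $T$ outcomes. By Doob's inequality, $\mathbb EE_i\le\sqrt T$. Comparing scores at the last pull of arm 2 gives
$$s\,h(N_2-1)\le r\,h(T-N_2)+(E_1+E_2)/\alpha.$$
If $N_2-1>n(u)$, then $r\,h(T-N_2)\le s\,h(n(u))$. Since $h'\ge\alpha/(T+\alpha)^2$ on $[0,T]$, in every case
$$s\big(N_2-1-n(u)\big)\le(1+T/\alpha)^2(E_1+E_2).$$
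Thus $W_T\le s\varphi(u)+O(\sqrt T)$. Lemmas 6.2 and 6.3 at $(p_*,0)$ give $W_T\ge\varphi(p_*)-o(T)$. Uniqueness of the limiting maximiser now forces $s\to1$ and $u\to p_*$. Hence $p\to p_*$.

*The case $\tau=\infty$.* Here $\alpha p_*\ge\sqrt\alpha\to\infty$. Since $\varphi=\alpha r(1-\lambda)$, Lemmas 6.2 and 6.3 at $(p_*,0)$ give
$$W_T\ge\alpha-(2+o(1))\alpha p_*.\tag{7}$$
Let $p+Z$ be the least score of arm 1 over its first $T$ outcomes, so that
$$Z=\min_{0\le t\le T}\frac{S(t)-pt+\alpha r}{t+\alpha}.$$
The last pull of arm 2 shows that $S_2+\alpha\ge(p+Z)(N_2-1+\alpha)$. This also holds when $N_2=1$, since $p+Z\le1$. Taking expectations,
$$R_T(p,q)\le\alpha r+1-\mathbb E\big[Z(N_2-1+\alpha)\big].\tag{8}$$

We bound the negative part of $Z$. Always $Z\ge-p$. For $0<y<p$, the event $Z<-y$ says that $F(t)-rt-yt>\alpha(r+y)$ for some $t$. Put $\eta=\min(1,y/(pr))$. The inequality $e^w\le1+w+w^2$ for $w\le1$ shows that $\exp\big(\eta(F(t)-rt-yt)\big)$ is a supermartingale. Since $\eta(r+y)\ge y/p$, we obtain $\mathbb P[Z<-y]\le e^{-\alpha y/p}$. Hence $\mathbb EZ^-\le p/\alpha$, and (8) gives
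$$W_T\le\alpha r+2+pT/\alpha\le\alpha+2-\delta\alpha p.$$
With (7), this shows $p=O(p_*)$.

It follows that $pT=O(\alpha^{3/2})$. So $\max_{t\le T}|S(t)-pt|\le\alpha^{9/10}$ outside an event of probability $o(T^{-3})$, and in that case $Z\ge(1-o(1))\alpha/T$. Also $\mathbb EN_2\ge W_T/p\ge(1-o(1))\alpha/p$. Substituting in (8),
$$W_T\le\alpha-\alpha p-(1-o(1))\,\alpha p_*^2/p+2.$$
By (7), $p/p_*+(1-o(1))p_*/p\le2+o(1)$. Therefore $p/p_*\to1$. □

**6.3. The rounding error.** Let $p$ be critical. Set
$$(f,c)=(1,1)\quad(\tau<\infty),\qquad(f,c)=\big(\lfloor1/(4p)\rfloor,\,2\big)\quad(\tau=\infty).$$
Fix a constant $\ell$ with
$$0<\ell<\lim\lambda f\le1,\qquad\ell\,(1-\lim cfp)>\lim(1-\mu).\tag{9}$$
By (5) such a constant exists. For $\tau<\infty$ the reason is that $1/(v+1)>1/(v+2)$. For $\tau=\infty$ we may take $\ell=\frac15$.

Define the *slack* $\sigma=K-H_{T-K-1-f}$. It is nonnegative and depends only on $X$.

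**Lemma 6.5.** $\mathbb P[\sigma<\ell]\le cfp+o(1)$.

*Proof.* Let $X^+$ be $X$ preceded by $f$ failures. Let $X^\circ$ be $X$ preceded by $f$ independent Bernoulli$(p)$ outcomes, of which $J$ are successes. Superscripts mark the quantities belonging to these sequences. Note that $X^\circ$ has the same law as $X$. On $\Omega$, Lemma 6.3 applies to both $X$ and $X^+$, since $pf\le1$.

*Small slack makes $K^+$ larger than $K$.* For all $t$ we have $S^+(t)\le S(t)$. So $x_t^+\ge x_t$, and $K^+\ge K$ always.

Suppose that $\Omega$ holds and $\sigma<\ell$. Then $x_t>K-\ell$ for some $t\le T-K-1-f$. By Lemma 6.3(b) and (9),
$$x^+_{t+f}=x_t+\frac{\alpha f}{S(t)+\alpha}=x_t+(1+o(1))\lambda f>K.$$
Thus $H^+_{T-K-1}>K$, and $K^+\ge K+1$.

*On $\Omega$, $K^+\le K^\circ+cJ$.* Write $k=K^+$. By minimality there is $t\le T-k$ with $x_t^+>k-1$. Lemma 6.3 gives $t\ge f$, $S^+(t)\sim pL$ and $k\sim n=\mu pL$. Since $\lim\mu<c$, eventually $cS^+(t)\ge k$. Therefore
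$$\alpha F^\circ(t)>(k-1)\big(S^+(t)+\alpha\big)-\alpha J\ge(k-1-cJ)\big(S^+(t)+J+\alpha\big).$$
As $S^\circ(t)=S^+(t)+J$, this says $x_t^\circ>k-1-cJ$. Hence $K^\circ\ge k-cJ$.

All these counts lie in $[0,T]$, and $\mathbb EK^\circ=\mathbb EK$. The two steps give
$$\mathbb P[\Omega,\ \sigma<\ell]\le\mathbb E[K^+-K]=\mathbb E[K^+-K^\circ]\le cfp+T\,\mathbb P[\Omega^c].\qquad\square$$

**6.4. Proof of Theorem 6.1.** Let $(p,q)$, with $0<q<p<1$, be the supposed interior worst case. By Lemma 6.4, $p$ is critical.

Run $(p,q)$ and $(p,0)$ with the same $X$ and the same coins. The runs agree until arm 2 first succeeds. So $F_2=K^0$ on $\{S_2=0\}$, and given $X$ and the coins the event $\{S_2\ge1\}$ has probability $1-s^{K^0}$. Put $g=F_2-K$. By (2) and $K^0\ge K$,
$$R_T(p,q)-R_T(p,0)\le p\,\mathbb E\Big[\Big(g-\frac rpS_2\Big)\mathbf 1_{S_2\ge1}\Big].\tag{10}$$

We claim that, uniformly on $\Omega\cap\{S_2\ge1\}$,
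$$g-\frac rpS_2\le1-\mu-\ell\,\mathbf 1_{\sigma\ge\ell}+o(1).\tag{11}$$

Suppose first that $g+S_2\ge f+1$. Then $T-N_2\le T-K-1-f$, and Lemma 6.2 gives $K+g-1\le(1+S_2/\alpha)(K-\sigma)$. Hence
$$g-\frac rpS_2\le1-\sigma-S_2\Big(\frac rp-\frac K\alpha\Big).$$
By Lemma 6.3(a) and (6), the last bracket is $\mu+o(1)$, which is positive. Since $S_2\ge1$, (11) follows.

Suppose instead that $g+S_2\le f$. Then the left side of (11) is at most $f-1/p$. For $\tau<\infty$ this equals $-r/p\le-\mu\le1-\mu-\ell$. For $\tau=\infty$ it tends to $-\infty$. This proves the claim.

On $\Omega$ we have $K^0\sim n$. The function $y\mapsto1-s^y$ is increasing, concave and zero at $0$. So $1-s^{K^0}=(1+o(1))(1-s^n)$ on $\Omega$, uniformly in $q$. Off $\Omega$ we use $g\le T$ and $1-s^{K^0}\le T(1-s^n)$. By (11) and Lemma 6.5, the right side of (10) is at most
$$p\,(1-s^n)\Big(1-\mu-\ell(1-cfp)+T^2\,\mathbb P[\Omega^c]+o(1)\Big).$$
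By (9) this is eventually negative, however small $q>0$ is. So $R_T(p,q)<R_T(p,0)$, a contradiction.

The statement about $T_e$ follows, because the corner is a worst case for $T\le2$. □

## 7. The onset table

Table 1 lists what is proved above. The only result imported from [8] is (1), which is machine-checked there. We use it to know that the value $11$ is attained, and for the comparison along the ray $(\alpha,2\alpha)$. The proofs in this paper have not been formalised.

| policy | $T_c$ | $T_e$ | mechanism |
|---|---|---|---|
| Bayes-optimal, any nondegenerate common prior | $3$ | not determined | first-order |
| RG, $\alpha<\beta+1$ | from $6$ to $11$, both attained | $\le29(\alpha+2)^2$ if $\alpha\ge\beta$ | zeroth-order |
| RG, $\frac23(\beta+1)<\alpha<\beta+1$ | $6$ | as in the previous row | zeroth-order |
| RG, $\beta=2\alpha>8$ | from $6$ to at most $10$ | not determined | zeroth-order |
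| RG, $\beta=\alpha\to\infty$ | $6$ | $\Theta(\alpha^2)$ | zeroth-order |
| RG, $k(k+\beta)<\alpha<(k+1)(k+\beta)$ | $2k+2$ | $>2k+2$ and $\le29(\alpha+2)^2$ | first-order |

Table 1. Departure horizons for families of policies.

## 8. Questions

(1) *The constant.* Does $T_e(\alpha,\alpha)/\alpha^2$ converge? Theorems 5.1 and 6.1 place its limit points in $[1,256/9]$.

(2) *The side $\alpha<\beta$.* Here the proof of Theorem 5.1 fails on the edge $p=1$, because a perfect arm can be abandoned. How large can $T_e$ be along a ray in this region?

(3) *The extremal parameters.* Which pairs with $\alpha<\beta+1$ have $T_c=11$?

## References

[1] J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, Proceedings of the 22nd Conference on Learning Theory (2009).

[2] J. A. Bather, *The minimax risk for the two-armed bandit problem*, in: Mathematical Learning Models — Theory and Algorithms, Lecture Notes in Statistics **20**, Springer, 1983.

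[3] D. A. Berry, *A Bernoulli two-armed bandit*, Ann. Math. Statist. **43** (1972), 871–897.

[4] J. Fabius and W. R. van Zwet, *Some remarks on the two-armed bandit*, Ann. Math. Statist. **41** (1970), 1906–1916.

[5] A. Kalvit and A. Zeevi, *A closer look at the worst-case behavior of multi-armed bandit algorithms*, NeurIPS 2021; arXiv:2106.02126.

[6] F. P. Kelly, *Multi-armed bandits with discount factor near one: the Bernoulli case*, Ann. Statist. **9** (1981), 987–1001.

[7] V. A. Kobzar and R. V. Kohn, *A PDE-based analysis of the symmetric two-armed Bernoulli bandit*, arXiv:2202.05767.

[8] Korea Superintelligence Labs, *Where the worst case leaves the corner: the Bayes-optimal and regularised greedy policies on two Bernoulli arms at small horizons*, manuscript.

[9] W. Vogel, *An asymptotic minimax theorem for the two armed bandit problem*, Ann. Math. Statist. **31** (1960), 444–451.

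[10] K. Zhou, M. L. Li and K. Wang, *The greedy advantage in finite-horizon bandits*, arXiv:2607.29375 (2026).
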